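\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\tX}{\widetilde{\mathbf X}}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The balanced permutation test for independence\\ without estimating the effect of the confounders}
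\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce the \emph{balanced permutation test} of the hypothesis $X\ind Y\mid Z$. Like the conditional permutation test of Berrett, Wang, Barber and Samworth, it rearranges the observed values of $X$ and accepts any test statistic. Unlike that test, it uses no estimate of the law of $X\mid Z$ and no unlabeled data. We assume that this law is an exponential tilt $e^{xz^\top\theta}\nu(dx)$, with both $\theta\in\R^k$ and the base measure $\nu$ unknown. Under a tail condition on $Z^\top\theta$, the excess Type~I error is $O(n^{-1/7})$, uniformly over statistics, dimensions and base measures. For smooth $\nu$, we prove that the sampler reproduces, in polynomial time, samplers that know the model. If $k=o(n)$, its permutations can be coupled to independent draws from the true law of $X\mid Z$ with vanishing mean squared difference. If $\nu$ is strongly log-concave, they can be coupled in the same way to exact co-sufficient samples, even when $k$ is proportional to $n$. In both cases the test has the local power of the corresponding oracle.
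\end{abstract}

\section{Introduction}

A permutation test can calibrate any statistic, however complicated. Keeping this property in the presence of confounders requires assumptions, since unrestricted conditional independence testing is impossible \citep{shah}. The conditional randomization test (CRT) of Cand\`es et al.~\citep{candes} and the conditional permutation test (CPT) of Berrett, Wang, Barber and Samworth~\citep{cpt} therefore take as input an estimate of the law of $X\mid Z$. This estimate has to be very accurate. With $n$ labeled observations and $k$ parameters, the guarantee in \citep{cpt} calls for many more than $nk$ additional unlabeled observations.

Berrett et al.\ observe that permuting removes part of this burden. In the semiparametric model
\begin{equation}\label{eq:model}
\PP\{X\in dx\mid Z=z\}=\exp\{x\,z^\top\theta-g(z^\top\theta)\}\,\nu(dx),\qquad x\in\R,\quad z\in\R^k,
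\end{equation}
where $g$ normalizes, the CPT needs $\theta$ but not the base measure $\nu$. In their discussion they ask how validity can be retained when there are no separate data from which to learn the law of $X\mid Z$.

Simply reusing the data is unsafe. Suppose that $X\mid Z\sim\mathcal N(Z^\top\theta,1)$ with $\theta=0$, and run the CRT with the least squares estimate of $\theta$. The projection of the data onto the span of $k$ linearly independent confounders has squared length about $k$, while that of a copy has squared length about $2k$. With minus this quantity as the statistic, the Type~I error tends to one as $k\to\infty$.

We show that in model~\eqref{eq:model} there is no need to estimate $\theta$ either.

\subsection{Summary of contributions}

We construct a randomized polynomial-time algorithm, the balanced permutation test (BPT), that returns permutations of the observed $X$ values. Its tuning parameters depend only on $n$. We prove three results about it.

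First, the permutations are nearly exchangeable with the data under the null, for every $k$ and every $\nu$ (Theorem~\ref{thm:valid}). Second, for smooth $\nu$ they are close to the copies an oracle would draw (Theorem~\ref{thm:couple}). When $k=o(n)$ the oracle is the CRT with the true $\theta$ and $\nu$. When $k$ is arbitrary and $\nu$ is strongly log-concave, it is the exact conditional sampler that knows $\nu$. Third, the test has the local power of these oracles, and it approaches their Neyman--Pearson bounds as the number of copies grows (Theorem~\ref{thm:power}).

The main step is to show that a Markov chain which is told neither $\theta$ nor $\nu$ follows the Langevin diffusion of the true model. The chain is only required to keep its empirical distribution near that of the data. The force that maintains this constraint acts, after averaging over time, as the unknown score function.

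\section{Background}

The data are i.i.d.\ triples $(X_i,Y_i,Z_i)$, $i\le n$. We collect them as $\X\in\R^n$, $\Y$ and $\Z\in\R^{n\times k}$, and we test $H_0:X\ind Y\mid Z$. We write $\eta=\Z\theta$, and $N$ for the projection onto the orthogonal complement of the column span of $\Z$, so that $N\eta=0$. The Euclidean norm is $|\cdot|$, and scalar functions act on vectors entrywise.

Given copies $\X^{(1)},\dots,\X^{(M)}$ of $\X^{(0)}=\X$ and a statistic $T$, the p-value is
\begin{equation}\label{eq:p}
p=\frac{\text{rank from the top of $T(\X,\Y,\Z)$ among }\{T(\X^{(m)},\Y,\Z)\}_{m=0}^M}{M+1},
\end{equation}
with ties broken at random. If the $M+1$ triples $(\X^{(m)},\Y,\Z)$ are exchangeable, then $\PP\{p\le\alpha\}\le\alpha$.

\subsection{Resampling from a known law}

The CRT draws its copies independently from the law of $\X$ given $\Z$. The CPT conditions also on the order statistics of $\X$. In model~\eqref{eq:model} it gives a rearrangement $\X'$ a weight proportional to $e^{\eta\cdot\X'}$. Conditioning on order statistics to eliminate a base measure has a long history in estimation \citep{kalb,liang}; Ning, Zhao and Liu~\citep{ning} use it for inference on sparse $\theta$ in model~\eqref{eq:model}.

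\subsection{Co-sufficient sampling}

If instead $\nu$ is known, then $\theta$ can be eliminated by drawing copies from the law of $\X$ given $(\Z,\Z^\top\X)$. This is co-sufficient sampling. It is used by Rosenbaum~\citep{rosenbaum} for logistic models and by Huang and Janson~\citep{huang} for knockoffs. Barber and Janson~\citep{acss} condition on an approximately sufficient statistic. Their method has been extended to regularized estimators \citep{zhu,xie} and to posterior draws \citep{bhaduri}, and Xie and Huang~\citep{xie} study its power in some high-dimensional settings. These methods use a likelihood specified up to a parameter, and they do not allow an arbitrary unknown base measure.

The two eliminations cannot be combined exactly. If $Z$ has a density, then almost surely $\X$ is the only rearrangement of $\X$ with the observed value of $\Z^\top\X$.

\subsection{Other tests that need no unlabeled data}

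Doubly robust tests \citep{shah,niu,ai} fit their nuisance functions in sample. Their guarantees concern particular statistics and require rates of estimation. Local permutation tests \citep{kim} accept any statistic but need observations with nearly equal values of $Z$. The tests of \citep{lei,guan} allow many covariates in a linear model with exchangeable errors, a structure that~\eqref{eq:model} does not have in general.

\section{The balanced permutation test (BPT)}\label{sec:bpt}

The likelihood ratio between two rearrangements $\X'$ and $\X$ is $e^{\eta\cdot(\X'-\X)}$. We want to move far from $\X$ while keeping this ratio near one, without knowing $\eta$. To do so we thicken the set of rearrangements into a continuous region, move inside it in directions orthogonal to the confounders, and round back to a rearrangement.

Set $\gamma=1/200$ and
\[
L=\log^2n,\qquad D=\lceil n^\gamma\rceil,\qquad d=2D+1,\qquad \lambda=n^{2/3-2\gamma},\qquad \eps=n^{-1/6+2\gamma}.
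\]
Define $\phi:\R\to\R^d$ by
\[
\phi(u)=D^{-2}\Big(1,\ \big(\cos\tfrac{\pi lu}{2L},\ \sin\tfrac{\pi lu}{2L}\big)_{l=1}^D\Big).
\]
For large $n$ we have $|\phi|,|\phi'|\le D^{-1/2}$ and $|\phi''|\le D^{1/2}$ everywhere. Let $\x=(x_1\le\dots\le x_n)$ be the order statistics of $\X$. For $R\in\R^n$ with order statistics $R_{(j)}$, put
\[
H(R)=\sum_j(R_{(j)}-x_j)^2+\Big|\sum_j\phi(x_j)(R_{(j)}-x_j)\Big|^2,\qquad
w(R)=e^{-\lambda H(R)/2}\,\one\{H(R)\le\eps^2\}.
\]
Let $[R]$ be the rearrangement of $\x$ that has the same ranks as $R$, and let $e(R)=R-[R]$ be the rounding error. The first term of $H$ keeps this error short. The second keeps it nearly orthogonal to smooth functions of the data.

\begin{algorithm}[H]
\caption{The balanced permutation test, with step size $h$ and run length $S$}\label{alg}
\begin{enumerate}
\item If $\max_i|X_i|>L$, set every copy equal to $\X$ and go to Step 5.
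\item Draw $R$ from the density proportional to $w$ on the set of vectors with the same ranks as $\X$, breaking ties in $\X$ at random.
\item From $R$, run $S$ steps of the following Metropolis chain to obtain $R^\sharp$. At state $v$, propose $v'=v+hN\zeta$ with $\zeta\sim\mathcal N(0,I_n)$, and accept with probability $\min\{1,w(v')/w(v)\}$.
\item Independently for $m=1,\dots,M$, run $S$ steps from $R^\sharp$ to obtain $R^{(m)}$, and set $\X^{(m)}=[R^{(m)}]$.
\item Return the p-value~\eqref{eq:p}.
\end{enumerate}
\end{algorithm}

The central state $R^\sharp$ is the device of Besag and Clifford~\citep{besag}, which is also used in \citep{cpt}.

\begin{theorem}\label{thm:valid}
There is an absolute constant $C$ with the following property. Assume $H_0$ and~\eqref{eq:model}, with any $k$, $\theta$, $\nu$ and any law of $(Y,Z)$. Put
\[
\delta_n=Cn^{-1/7}+n\,\PP\{|Z^\top\theta|>\log^2n\}.
\]
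For all $h,S,M$, the joint law of the triples $(\X^{(m)},\Y,\Z)$, $0\le m\le M$, is within total variation distance $\delta_n$ of an exchangeable law. In particular, $\PP\{p\le\alpha\}\le\alpha+\delta_n$ for every statistic $T$ and every $\alpha\in[0,1]$.
\end{theorem}

If $Z^\top\theta$ has uniformly sub-exponential tails, the second term of $\delta_n$ decays faster than any power of $n$.

For the proof, define for $u:\R\to\R$
\[
\|u\|_\phi=\inf_{a\in\R^d}\Big\{|a|+\sqrt n\sup_{|t|\le L}|u(t)-a\cdot\phi(t)|\Big\}.
\]
On the event $\cE=\{\max_i|X_i|\le L\}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|u([R])\cdot e(R)|\le\|u\|_\phi\sqrt{H(R)}.
\end{equation}
The next lemma explains why $\nu$ can be arbitrary: the regression of $Z^\top\theta$ on $X$ is smooth whatever $\nu$ is. It is proved, with all later results, in Appendix~\ref{app}.

\begin{lemma}\label{lem:approx}
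Assume~\eqref{eq:model} and $|Z^\top\theta|\le L$ almost surely. Then $\bar\eta(t)=\EE[Z^\top\theta\mid X=t]$ has a version with $|\bar\eta|\le L$, $|\bar\eta'|\le L^2$ and $\|\bar\eta\|_\phi\le CLD^2$, where $C$ is absolute. Also, if $f\in C^2(\R)$ has bounded second derivative, then $\|f'\|_\phi\le C_fn^{1/2-\gamma}L^4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We may take $n$ large. Replace the law of each observation by its conditional law given $|Z^\top\theta|\le L$. This preserves $H_0$ and~\eqref{eq:model}, and costs the second term of $\delta_n$.

Let $G=e^{\eta\cdot e(R)}$ on $\cE$, where $R$ is the draw from Step 2, and let $G=1$ off $\cE$. Define
\[
d\PP^*=\frac{G}{\EE G}\,d\PP .
\]
Given $(\Z,\x)$, the ranks of $\X$ have probability proportional to $e^{\eta\cdot\X}$. The function $w$ is symmetric, so on $\cE$ the conditional density of $R$ under $\PP$ is proportional to $e^{\eta\cdot[R]}w(R)$. Under $\PP^*$ it is therefore proportional to
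\begin{equation}\label{eq:stat}
e^{\eta\cdot R}w(R).
\end{equation}
Proposals are symmetric and leave $\eta\cdot R$ unchanged, so the chain is reversible for~\eqref{eq:stat}. Thus under $\PP^*$ the vectors $R,R^{(1)},\dots,R^{(M)}$ are i.i.d.\ given $(R^\sharp,\Z,\x)$. Since $G$ does not involve $\Y$, the conditional law of $\Y$ given all other variables is still its law given $\Z$. As $\X=[R]$, the triples are exchangeable under $\PP^*$ on $\cE$. Off $\cE$ they are equal.

It remains to compare $\PP^*$ with $\PP$. Step 2 does not use $\Z$. Hence, given $(\X,R)$, the $\eta_i$ are independent, lie in $[-L,L]$ and have means $\bar\eta(X_i)$. By~\eqref{eq:cs} and Lemma~\ref{lem:approx}, the conditional mean $b$ of $\eta\cdot e(R)$ satisfies $|b|\le CLD^2\eps$ on $\cE$. Since $|e(R)|\le\eps$, Hoeffding's lemma and Jensen's inequality give
\[
\EE[(G-1)^2\mid\X,R]\le e^{2b+2L^2\eps^2}-2e^b+1\le C(LD^2\eps)^2 .
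\]
So $d_{\rm TV}(\PP,\PP^*)\le CLD^2\eps\le Cn^{-1/6+4\gamma}\log^2n\le Cn^{-1/7}$.
\end{proof}

\section{What the sampler draws}

Theorem~\ref{thm:valid} would also hold for a sampler that never moves. We now identify the distribution of the copies. From here on $k$, $\theta$ and the law of the data may depend on $n$, and $M$ is fixed. The results of this section do not assume $H_0$.

\begin{assumption}\label{ass}
Model~\eqref{eq:model} holds with $\nu(dx)=e^{-f(x)}dx$, where $f\in C^2(\R)$ does not depend on $n$ and $|f''|\le\Lambda$. For some $c>0$, the expectations $\EE e^{c|X|}$ and $\EE e^{c|Z^\top\theta|}$ are bounded in $n$.
\end{assumption}

There is no sparsity condition, and no condition on $Z$ apart from the tails of the scalars $Z^\top\theta$ and $X$. We run Algorithm~\ref{alg} with
\begin{equation}\label{eq:tune}
h=n^{-a_0},\qquad S=n^{2a_0+1},
\end{equation}
where the integer $a_0$ is a sufficiently large absolute constant, fixed in Lemma~\ref{lem:step}.

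\paragraph{Running time.} Steps 3 and 4 take polynomially many real arithmetic operations. After sorting, Step 2 samples a Gaussian density restricted to the intersection of a convex cone and an ellipsoid. This convex body lies in the unit ball about $\x$ and contains the ball of radius $n^{-5}$ about $\x+n^{-4}(1,\dots,n)$. The log-density is $n^2$-Lipschitz on it. Such a log-concave law can be sampled to total variation accuracy $1/n$ in polynomial time \citep{lv}. An error of this size affects none of our results, so we analyze exact draws.

\subsection{Comparing the BPT with oracle samplers}

We consider two settings, each with its own oracle copies $\tX^{(1)},\dots,\tX^{(M)}$.
\begin{itemize}
\item[(A)] $k=o(n)$. Given the data, the oracle copies are i.i.d.\ from the true law of $\X$ given $\Z$.
\item[(B)] $k$ is arbitrary and $\inf f''>0$. Given the data, the oracle copies are i.i.d.\ from the true law of $\X$ given $(\Z,\Z^\top\X)$.
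\end{itemize}

\begin{theorem}\label{thm:couple}
Let Assumption~\ref{ass} hold and use the parameters~\eqref{eq:tune}.
\begin{enumerate}
\item[(i)] In each of the settings {\rm(A)} and {\rm(B)}, the BPT copies and the oracle copies can be generated jointly from $(\X,\Z)$, without reference to $\Y$, so that
\[
\max_{1\le m\le M}\frac1n\big|\X^{(m)}-\tX^{(m)}\big|^2\longrightarrow0\quad\text{in probability.}
\]
\item[(ii)] If $\limsup k/n<1$, with $f$ not necessarily convex, there is $c_1>0$ such that
\[
\PP\Big\{\min_{1\le m\le M}|\X^{(m)}-\X|^2\ge c_1n\Big\}\longrightarrow1.
\]
\end{enumerate}
\end{theorem}

\subsection{The chain follows the true Langevin diffusion}

Let $s(v)=\eta-f'(v)$ be the score of the law of $\X$ given $\Z$. An analyst who knew $f$ could run the diffusion
\begin{equation}\label{eq:sde}
dV_t=\tfrac12Ns(V_t)\,dt+N\,dB_t,
\end{equation}
where $B$ is a standard Brownian motion in $\R^n$. This is the Langevin diffusion on an affine space $\{v:\Z^\top v=\text{const}\}$. It preserves the law of $\X$ given $(\Z,\Z^\top\X)$, and so also the law of $\X$ given $\Z$.

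\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm:couple}, with any $k$, fix $t>0$. On an enlarged probability space there are solutions $V^1,\dots,V^M$ of~\eqref{eq:sde}, constructed without reference to $\Y$, such that:
\begin{enumerate}
\item[(a)] their driving Brownian motions are independent of each other and of $(\X,\Y,\Z,V_0^1,\dots,V_0^M)$;
\item[(b)] the law of $(\Z,V^m_0)$ is within total variation distance $o(1)$ of the law of $(\Z,\X)$, and $|(I-N)(V_0^m-\X)|\le2\eps$;
\item[(c)] $|\X^{(m)}-V^m_t|=o_P(\sqrt n)$.
\end{enumerate}
\end{proposition}

The drift of the chain is $\frac12N\nabla\log w$. Lemma~\ref{lem:drift} writes its difference from $\frac12Ns$ as a small remainder plus the weighted divergence of a matrix field of rank at most $d$. For a reversible chain, a term of the latter kind averages out over time. This is the forward--backward martingale argument of Lyons and Zheng~\citep{lz}; see also \citep{kv}. No bound on the mixing time of the chain is needed.

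\section{Power of the BPT}

Let $\tilde p$ be the p-value~\eqref{eq:p} computed from the oracle copies. Part (ii) below uses a residual statistic of the kind used in the distilled CRT \citep{liu}. Part (iii) compares with the conditional Neyman--Pearson bound, which was studied for the CRT by Katsevich and Ramdas~\citep{kr}.

\begin{theorem}\label{thm:power}
Let Assumption~\ref{ass} hold, let $\limsup k/n<1$, and use the parameters~\eqref{eq:tune}.
\begin{enumerate}
\item[(i)] Suppose that $Y=\beta_nX+Y^\circ$, where $Y^\circ\ind X\mid Z$ and $\EE (Y^\circ)^4$ is bounded. Take $T(v,\Y,\Z)=v\cdot\Y$. If $\sqrt n\beta_n\to\infty$, then $\PP\{p=1/(M+1)\}\to1$.

\item[(ii)] In setting {\rm(A)} or {\rm(B)}, consider a sequence of null laws, and write $\rho_i=\EE[Y_i\mid Z_i]$. Suppose that $\Var(Y_i\mid Z_i)$ is uniformly bounded away from zero and $\EE[(Y_i-\rho_i)^4\mid Z_i]$ is uniformly bounded. Let $\hat\rho$ be computed from $(\Y,\Z)$ and satisfy
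\[
\frac1n\sum_i(\hat\rho_i-\rho_i)^2\Var(X_i\mid Z_i)\to0\quad\text{in probability.}
\]
Take $T(v,\Y,\Z)=v\cdot(\Y-\hat\rho)$. In the coupling of Theorem~\ref{thm:couple}, $\PP\{p=\tilde p\}\to1$. The same holds under every contiguous sequence of alternatives with the same law of $(X,Z)$.

\item[(iii)] In setting {\rm(A)} or {\rm(B)}, let $\PP_0$ be a null law, and let $\PP_1$ have the same law of $(X,Z)$ and
\[
\PP_1\{Y\in dy\mid X,Z\}=\big(1+n^{-1/2}\tau_n(X,y,Z)\big)\,\PP_0\{Y\in dy\mid Z\}.
\]
Assume that $\tau_n(x,y,z)$ is uniformly bounded, uniformly Lipschitz in $x$, and centered in $y$ under $\PP_0\{\cdot\mid Z=z\}$ for each $(x,z)$. Let $\varphi_n$ be any tests that have level $\alpha$ under $\PP_0$ conditionally on $(\Y,\Z)$ in setting {\rm(A)}, or on $(\Y,\Z,\Z^\top\X)$ in setting {\rm(B)}. With the likelihood ratio as its statistic, the BPT satisfies
\[
\PP_1\{p\le\alpha\}\ge\EE_1\varphi_n-CM^{-1/4}-o(1),
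\]
where $C$ depends only on the bound on $|\tau_n|$.
\end{enumerate}
\end{theorem}

In part (i) nothing is fitted, for either $X$ or $Y$. In part (ii) the regression of $Y$ on $Z$ may converge arbitrarily slowly, and validity does not depend on it. In part (iii) the competing tests may use the true $\theta$ and $\nu$. The extra conditioning in setting (B) is the classical one. By completeness of $\Z^\top\X$, a test that has size exactly $\alpha$ given $(\Y,\Z)$ for every $\theta$ has size $\alpha$ given $(\Y,\Z,\Z^\top\X)$.

\section{Discussion}

In model~\eqref{eq:model}, valid resampling for arbitrary statistics requires neither unlabeled data nor an estimate of any parameter. With a smooth base measure and $k=o(n)$, knowing the law of $X\mid Z$ adds no first-order power in the problems of Theorem~\ref{thm:power}(ii) and (iii).

These results have limits. The constants and the degree of the polynomial running time are large, and we report no experiments, so the tuning~\eqref{eq:tune} is not a practical recommendation. The proof of Theorem~\ref{thm:valid} does apply to any chain that is reversible for $w$ and preserves $\Z^\top R$, which leaves room for faster samplers. The Type~I error bound is averaged over $(\Y,\Z)$, whereas the bound in \citep{cpt} is conditional on them. For discrete $X$ the test is valid but should not be expected to have power. If~\eqref{eq:model} holds only approximately, the total variation distance from the law of $(\X,\Z)$ to the model must be added to $\delta_n$.

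Two questions remain open. For non-convex $f$ and $k$ proportional to $n$, we obtain the detection rate $n^{-1/2}$ but not the limiting power. Also, when the interaction $x\,z^\top\theta$ is replaced by a general expansion $\sum_l\theta_lu_l(x,z)$, the balance constraints become curved, and a different chain is needed.

\appendix
\section{Proofs}\label{app}

\subsection{Approximation by the features}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Suppose that $u\in C^r$ and $|u^{(j)}|\le KL^j$ on $[-2L,2L]$ for $0\le j\le r$. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. The $4$-periodic extension of $u(Lt)\chi(t)$ is bounded by $K$, and its $r$th derivative is bounded by $C_rKL^{2r}$. By Parseval's identity its Fourier coefficients have norm at most $2K$. By the Jackson and Lebesgue inequalities, its Fourier sum of degree $D$ has uniform error at most $C_rKL^{2r}D^{-r}\log D$. Hence
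\[
\|u\|_\phi\le C_rK\big(D^2+\sqrt n\,L^{2r+1}D^{-r}\big).
\]
For $u=f'$ take $r=1$ and $K=C_fL$.

By Bayes' rule, the law of $Z^\top\theta$ given $X=t$ is proportional to $e^{ta-g(a)}\PP\{Z^\top\theta\in da\}$. Thus $\bar\eta^{(j)}(t)$ is the $(j+1)$th cumulant of a law on $[-L,L]$. It is bounded by $C_jL^{j+1}$, with $C_0=C_1=1$. Now take $r=200$, so that $D^{-r}\le1/n$, and $K=CL$.
\end{proof}

\subsection{Identifying the drift}

From now on Assumption~\ref{ass} holds and $n$ is large. Constants $C$ may depend on the quantities in that assumption, but exponents written $n^{O(1)}$ are absolute. As in the proof of Theorem~\ref{thm:valid}, we assume that $|Z^\top\theta|\le L$. This changes the law of the data by $o(1)$ in total variation. All our constructions are Markov kernels applied to $(\X,\Z)$, so conclusions in probability carry back to the original law.

We have $\PP(\cE)\to1$. Given $\Z$, the entries of $s(\X)$ are independent and centered, with variances $\EE[f''(X_i)\mid Z_i]\le\Lambda$. Here and below, integration by parts is justified because $X_i$ has a finite conditional exponential moment and $f'$ grows at most linearly. Put $\kappa=n^{1/3+\gamma}$, and let $R$ be the draw from Step 2.

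\begin{lemma}\label{lem:energy}
There is an event $\cG\subset\cE$, determined by $\x$, such that $\PP(\cG)\to1$ and
\[
\PP\{\lambda H(R)>20\kappa\mid\x\}\le e^{-\kappa}\quad\text{on }\cG.
\]
\end{lemma}

\begin{proof}
Let $q$ be the marginal density of $X$, so that $(\log q)'=\bar\eta-f'$. Let $\mu$ be the law of the order statistics of $n$ independent draws from $q$. We first show that, with probability tending to one over $\x$,
\begin{equation}\label{eq:ball}
\mu\{\lambda H\le\kappa\}\ge e^{-\kappa}.
\end{equation}

Condition on $\cE$. Divide $[-L,L]$ into $n_0=\lceil n^{1/3}\rceil$ equal bins, and put $\psi(u)=\int_0^u\phi$. The \emph{label} of $\x$ consists of its bin counts and the vector $\sum_j\psi(x_j)$ rounded down to the grid $n^{-1}\mathbb Z^d$. There are at most $(n+1)^{n_0}(3n^2L)^d\le e^{\kappa/2}$ labels. So, except with probability $e^{-\kappa/4}$, the observed label has probability at least $e^{-3\kappa/4}$.

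Let $\x'$ be a conditionally independent copy of $\x$ given the label. Since $|(\log q)'|\le CL$ on $[-L,L]$, the density $q$ varies by at most a factor of two on each bin. The quantile function of its restriction to a bin is therefore $(4L/n_0)$-Lipschitz. The variances of the order statistics of a uniform sample on $[0,1]$, of any size, sum to at most $1/6$. Hence
\[
\EE|\x'-\x|^2=2\,\EE\tr\Cov(\x\mid\text{label})\le2\,\EE\tr\Cov(\x\mid\text{counts})\le CL^2/n_0 .
\]
This is $o(\kappa/\lambda)$, because $\kappa/\lambda=n^{-1/3+3\gamma}$. Equality of the labels and Taylor's theorem give
\[
\Big|\sum_j\phi(x_j)(x'_j-x_j)\Big|\le\sqrt d/n+|\x'-\x|^2 .
\]
So $|\x'-\x|^2\le\kappa/(4\lambda)$ implies $\lambda H(\x')\le\kappa$. By Markov's inequality, $\PP\{\lambda H(\x')\le\kappa\mid\x\}\ge1/2$ with probability tending to one. When this and the bound on the label both hold, the left side of~\eqref{eq:ball} is at least $\frac12\PP(\cE)e^{-3\kappa/4}\ge e^{-\kappa}$. Let $\cG$ be the event that $\cE$ and~\eqref{eq:ball} hold.

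By Lemma~\ref{lem:approx}, $b:=\|(\log q)'\|_\phi\le Cn^{1/2-\gamma}L^4$ and $|(\log q)''|\le L^2+\Lambda$. For an increasing vector $r$ with $H(r)\le\eps^2$, Taylor's theorem and~\eqref{eq:cs} give
\[
\Big|\sum_j\log\frac{q(r_j)}{q(x_j)}\Big|\le b\sqrt{H(r)}+1\le\frac{\lambda H(r)}4+\frac{b^2}\lambda+1\le\frac{\lambda H(r)}4+\kappa,
\]
since $b^2/\lambda\le Cn^{1/3}L^8$. Given $\x$, the sorted version of $R$ thus has a density with respect to $\mu$ proportional to a function that lies between $e^{-3\lambda H/4-\kappa}$ and $e^{-\lambda H/4+\kappa}$ on $\{H\le\eps^2\}$ and vanishes elsewhere. As $\kappa/\lambda\le\eps^2$, on $\cG$ we obtain
\[
\PP\{\lambda H(R)>20\kappa\mid\x\}\le\frac{e^{-4\kappa}}{e^{-7\kappa/4}\,e^{-\kappa}}\le e^{-\kappa}.\qedhere
\]
\end{proof}

For $v\in\R^n$, let $\Phi(v)$ be the $n\times d$ matrix with rows $\phi(v_i)^\top$, and define
\[
A=N\Phi(v),\qquad J=(I+AA^\top)^{-1},\qquad\Gamma=I-J,\qquad\Pi=N-\Gamma,\qquad F=JA .
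\]
These are functions of $v$. The singular value decomposition of $A$ shows that
\begin{gather*}
0\preceq\Gamma\preceq N,\qquad\tr\Gamma\le d,\qquad\Gamma N=\Gamma,\qquad\Pi=JN=NJ,\\
F=\Pi\Phi(v),\qquad\|F\|_{\rm op}\le\tfrac12,\qquad FA^\top=\Gamma .
\end{gather*}
With $u_1,\dots,u_n$ the standard basis, write $\dv\Gamma=\sum_i(\partial_i\Gamma)u_i$.

\begin{lemma}\label{lem:drift}
Define a vector field $\Delta$, almost everywhere on $\{w>0\}$, by
\begin{equation}\label{eq:drift}
N\nabla\log w=Ns+\big(\dv\Gamma+\Gamma\nabla\log w\big)+\Delta .
\end{equation}
Then $\EE[|\Delta(R)|^2\one_\cG]\le Cn^{1-\gamma}$.
\end{lemma}

\begin{proof}
Evaluate $A,J,\Gamma,\Pi,F$ at $R$, and write $e=R-\X$, so that $|e|\le\eps$. Since $\partial_iA=Nu_i\phi'(R_i)^\top$,
\[
\partial_i\Gamma=J\,\partial_i(AA^\top)\,J=\Pi u_i\,\phi'(R_i)^\top F^\top+F\phi'(R_i)\,u_i^\top\Pi .
\]
It follows that
\[
\dv\Gamma=\Pi b+F\sum_i\Pi_{ii}\phi'(R_i),\qquad b_i=\phi'(R_i)^\top F^\top u_i,\qquad|b|\le\sqrt d .
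\]
Replacing $\Pi_{ii}$ by $N_{ii}$ changes the sum by at most $d$ in norm. Then replacing $R_i$ by $X_i$ changes it by at most $\sqrt{Dn}\,\eps$. Define
\[
U=\sum_iN_{ii}\phi'(X_i)+\Phi(\X)^\top Ns(\X)\in\R^d .
\]
Because $\|\Phi(R)-\Phi(\X)\|_{\rm op}\le\eps$ and $FA^\top=\Gamma$, we obtain
\[
|\dv\Gamma+\Gamma s(\X)|\le|U|+2d+\sqrt{Dn}\,\eps+\eps|s(\X)| .
\]
Now $\Delta=\Pi\nabla\log w-\dv\Gamma-Ns(R)$ and $|s(R)-s(\X)|\le\Lambda\eps$. Therefore
\begin{equation}\label{eq:terms}
|\Delta|\le|\Pi\nabla\log w|+|\Pi s(\X)|+|U|+2d+\eps\big(\sqrt{Dn}+|s(\X)|+\Lambda\big).
\end{equation}
The terms after $|U|$ have second moment $O(n^{1-\gamma})$, since $\EE|s(\X)|^2\le\Lambda n$. We bound the first three.

We have $\nabla\log w=-\lambda\big(e+\Phi(\X)\Phi(\X)^\top e\big)$ and $\|\Pi\Phi(\X)\|_{\rm op}\le\frac12+\eps\le1$. So $|\Pi\nabla\log w|^2\le2\lambda^2H(R)$. By Lemma~\ref{lem:energy}, its expectation on $\cG$ is at most $40\lambda\kappa+2\lambda^2e^{-\kappa}\le Cn^{1-\gamma}$.

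Since $\Pi\eta=0$, the same operator bound and the definition of $\|\cdot\|_\phi$ give, on $\cE$,
\[
|\Pi s(\X)|=|\Pi f'(\X)|\le\|f'\|_\phi\le Cn^{1/2-\gamma}L^4 .
\]

For $U$ we use a second-order Stein identity; see \citep{bz} for the Gaussian case. Condition on $\Z$. For a vector field $v$, put $\delta(v)=\dv v+v\cdot s$, evaluated at $\X$. Integration by parts gives $\EE[\delta(v)\Psi]=-\EE[v\cdot\nabla\Psi]$. Also $\partial_i\delta(v)=\delta(\partial_iv)-f''(X_i)v_i$. Two integrations by parts therefore yield
\[
\EE\,\delta(v)^2=\EE\sum_{i,j}\partial_iv_j\,\partial_jv_i+\EE\sum_if''(X_i)v_i^2 .
\]
The $l$th entry of $U$ is $\delta(v)$ for $v=N\phi_l(\X)$, whose Jacobian is $N\operatorname{diag}(\phi_l'(X_i))$. Its second moment is thus at most $\EE\sum_i\{\phi_l'(X_i)^2+\Lambda\phi_l(X_i)^2\}$. Summing over $l$ gives $\EE|U|^2\le(1+\Lambda)n/D$. Substituting the three bounds into~\eqref{eq:terms} completes the proof.
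\end{proof}

\subsection{Proving the diffusion approximation}

The definition of $\PP^*$ and its comparison with $\PP$ did not use $H_0$. Let $\PP^\circ=\PP^*(\cdot\mid\cG)$, so that $d_{\rm TV}(\PP,\PP^\circ)\to0$. Under $\PP^\circ$, given $(\Z,\x)$, each run of the chain is stationary and reversible. We also have $\EE G^2\le C$ and $\EE[G\one_\cG]\to1$. So for any state $R_j$ of any run, and any $\Psi\ge0$,
\begin{equation}\label{eq:transfer}
\EE^\circ\Psi(\Z,\x,R_j)=\EE^\circ\Psi(\Z,\x,R)\le C\big(\EE[\Psi(\Z,\x,R)^2\one_\cG]\big)^{1/2}.
\end{equation}
For a step from $R_j$ to $R_{j+1}$ with proposal noise $\zeta_j$, define
\[
\xi_j=R_{j+1}-R_j-hN\zeta_j,\qquad\omega_j=\tfrac12\{\Gamma(R_j)+\Gamma(R_{j+1})\}(R_{j+1}-R_j).
\]
Let $\bar\xi(R_j)$ and $\bar\omega(R_j)$ be their conditional means given $(\Z,\x,R_j)$.

\begin{lemma}\label{lem:step}
If $a_0$ is a sufficiently large absolute constant and $h=n^{-a_0}$, then
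\begin{align*}
\EE^\circ\big|\bar\xi(R_j)-\tfrac{h^2}2N\nabla\log w(R_j)\big|&\le h^2,&\EE^\circ|\xi_j|^2&\le h^2,\\
\EE^\circ\big|\bar\omega(R_j)-\tfrac{h^2}2(\dv\Gamma+\Gamma\nabla\log w)(R_j)\big|&\le h^2,&\EE^\circ|\omega_j|^2&\le3dh^2 .
\end{align*}
\end{lemma}

\begin{proof}
Sorting is $1$-Lipschitz, so $\sqrt H$ is $\sqrt n$-Lipschitz and $\log w$ is $n^2$-Lipschitz on $\{w>0\}$. Among vectors in $\{w>0\}$ with given ranks, $\log w$ is quadratic, with Hessian of norm at most $n^2$. The first two derivatives of $\Gamma$ are bounded by $n^{O(1)}$.

Call a state \emph{interior} if $H\le\eps^2/4$. Call it \emph{regular} if in addition any two of its entries differ by more than $\sqrt h$. By Lemma~\ref{lem:energy} and~\eqref{eq:transfer}, non-interior states have $\PP^\circ$-probability at most $Ce^{-\kappa/2}$. Their contribution to each expectation in the lemma is smaller than any power of $n$. The same is true of the event $|\zeta_j|>n$. We ignore both below.

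Consider the set of interior states $v$ with $|v_i-v_{i'}|\le\sqrt h$, for fixed $i\ne i'$. Its translates by $3l\sqrt h\,u_i$, for integers $0\le l\le n^{-2}/(3\sqrt h)$, are disjoint. Each translation reduces $w$ by at most a factor of $e$. The set therefore has probability at most $Cn^2\sqrt h$ under the density proportional to $w$. Under $\PP$, the order statistics of $R$ have the law induced by this density. A union bound and~\eqref{eq:transfer} show that interior states that are not regular have $\PP^\circ$-probability at most $Cn^2h^{1/4}$.

The vector $\xi_j$ equals $-hN\zeta_j$ if the proposal is rejected, and is zero otherwise. From an interior state the proposal stays in $\{w>0\}$ and is rejected with probability at most $n^{O(1)}h$. Hence $\EE^\circ|\xi_j|^2\le n^{O(1)}h^3$, and $|\bar\xi|\le n^{O(1)}h^2$ at interior states. From a regular state the proposal also keeps the same ranks. With $b=N\nabla\log w(R_j)$, the rejection probability is then
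\[
h\max\{-\zeta_j\cdot b,0\}+O(n^{O(1)}h^2).
\]
Since $\EE[\zeta\max\{-\zeta\cdot b,0\}]=-b/2$, we get $\bar\xi=h^2b/2+O(n^{O(1)}h^3)$ at regular states. The first expectation in the lemma is thus at most $n^{O(1)}h^{9/4}$.

With $y=R_{j+1}-R_j$, Taylor expansion at $R_j$ gives
\[
\omega_j=\Gamma y+\tfrac12\sum_iy_i(\partial_i\Gamma)y+O(n^{O(1)}|y|^3).
\]
At interior states the conditional mean of $yy^\top$ is $h^2N+O(n^{O(1)}h^3)$. Since $(\partial_i\Gamma)N=\partial_i\Gamma$, it follows that
\[
\bar\omega=\Gamma\bar\xi+\tfrac{h^2}2\dv\Gamma+O(n^{O(1)}h^3).
\]
So the error for $\bar\omega$ is also at most $n^{O(1)}h^{9/4}$. Finally, $|\omega_j|\le h|\Gamma(R_j)\zeta_j|+n^{O(1)}h^2|\zeta_j|^2$, which gives $\EE^\circ|\omega_j|^2\le2dh^2+n^{O(1)}h^4$. None of the exponents $O(1)$ depends on $a_0$, so a large $a_0$ gives all four bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
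Let $j_t=\lfloor t/h^2\rfloor$, which is at most $S$ for large $n$. Fix $m$, and write $R_0,\dots,R_{j_t}=R^{(m)}$ for the last states of the $m$th run in Step 4. Constants $C_t$ may depend on $t$.

Work under $\PP^\circ$, given $(\Z,\x)$. The variables $\omega_i-\bar\omega(R_i)$ are martingale differences. Exchanging $R_i$ and $R_{i+1}$ changes the sign of $\omega_i$. By reversibility, the variables $\omega_i+\bar\omega(R_{i+1})$ are therefore martingale differences in reversed time. For $j\le j_t$,
\[
2\sum_{i<j}\bar\omega(R_i)=\sum_{i<j}\{\omega_i+\bar\omega(R_{i+1})\}-\sum_{i<j}\{\omega_i-\bar\omega(R_i)\}+\bar\omega(R_0)-\bar\omega(R_j).
\]
Orthogonality of martingale differences and Lemma~\ref{lem:step} give
\[
\EE^\circ\Big|\sum_{i<j}\bar\omega(R_i)\Big|\le C_t\sqrt d,\qquad
\EE^\circ\Big|\sum_{i<j}\{\xi_i-\bar\xi(R_i)\}\Big|\le\sqrt t .
\]
By Lemma~\ref{lem:drift} and~\eqref{eq:transfer}, $\EE^\circ|\Delta(R_i)|\le Cn^{(1-\gamma)/2}$. Multiply~\eqref{eq:drift} by $h^2/2$, sum it along the path, and apply Lemma~\ref{lem:step}. The result is
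\begin{equation}\label{eq:euler}
\max_{j\le j_t}\EE^\circ\Big|R_j-R_0-h\sum_{i<j}N\zeta_i-\frac{h^2}2\sum_{i<j}Ns(R_i)\Big|\le C_tn^{(1-\gamma)/2}.
\end{equation}

Using independent extra randomness, extend the vectors $h\zeta_i$ to a Brownian motion $B$ with $B_{(i+1)h^2}-B_{ih^2}=h\zeta_i$. Let $V^m=V$ solve~\eqref{eq:sde} from $V_0=[R_0]$. Off $\cE$, take $V_0=\X$ and an independent $B$. Property (a) holds by construction. Under $\PP^*$ the pairs $(\Z,V_0)$ and $(\Z,\X)$ have the same law. Moreover $(I-N)R_0=(I-N)R$, and rounding errors have length at most $\eps$. This proves (b).

By~\eqref{eq:transfer}, $\EE^\circ|s(V_0)|\le C\sqrt n$. Since $s$ is $\Lambda$-Lipschitz, Gr\"onwall's inequality gives $\EE^\circ|s(V_u)|\le C_t\sqrt n$ for $u\le t$. Hence $\EE^\circ|V_u-V_{u'}|\le C_th\sqrt n$ whenever $u,u'\le t$ and $|u-u'|\le h^2$. It follows that~\eqref{eq:euler} also holds with $V_{jh^2}$ in place of $R_j$. Subtracting, we see that $r_j=\EE^\circ|R_j-V_{jh^2}|$ satisfies
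\[
r_j\le C_tn^{(1-\gamma)/2}+\frac{\Lambda h^2}2\sum_{i<j}r_i .
\]
So $r_{j_t}\le C_tn^{(1-\gamma)/2}$. Since $|\X^{(m)}-R_{j_t}|\le\eps$ and $d_{\rm TV}(\PP,\PP^\circ)\to0$, this proves (c).
\end{proof}

\subsection{Proving the oracle comparisons}

\begin{proof}[Proof of Theorem~\ref{thm:couple}]
For (i), it suffices to construct for each $\delta>0$ a coupling with
\[
\limsup_n\PP\{|\X^{(m)}-\tX^{(m)}|^2>\delta n\}\le\delta\quad\text{for every }m.
\]
A diagonal argument then lets $\delta$ tend to zero. We apply Proposition~\ref{prop} with a large integer $t$. The constructions below are made independently for each $m$, and we drop that index. By Proposition~\ref{prop}(a) and (b), when bounding the probability of an event determined by $\Z$, $V_0$, $B$ and fresh randomness, we may assume that $(\Z,V_0)$ has exactly the law of $(\Z,\X)$. We call this the \emph{exact start}.

\emph{Setting (A).} Let $V'$ solve $dV'_u=\frac12s(V'_u)\,du+dB_u$ from $V_0$. Under the exact start and given $\Z$, its coordinates are independent stationary diffusions. Hence
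\[
\EE|(I-N)s(V'_u)|^2\le\Lambda k,\qquad\EE|(I-N)B_u|^2\le ku .
\]
We have
\[
V_u-V'_u=\frac12\int_0^uN\{s(V_r)-s(V'_r)\}\,dr-\frac12\int_0^u(I-N)s(V'_r)\,dr-(I-N)B_u .
\]
Gr\"onwall's inequality gives $\EE|V_t-V'_t|\le C_t\sqrt k=o(\sqrt n)$.

Draw $\widetilde V_0$ afresh from the law of $\X$ given $\Z$. Let its $i$th coordinate follow the same scalar equation as that of $V'$, with independent noise until the two meet and with the same noise afterwards. Given the data and all the starting points $V_0^m$, the process $\widetilde V$ is stationary. So the vectors $\tX=\widetilde V_t$ are oracle copies.

Fix $b>0$. Suppose that $|\eta_i|\le b$ and that both $i$th coordinates lie in $[-b,b]$ at an integer time. Their drifts are bounded on compact sets, uniformly in such $\eta_i$. They therefore meet within one further unit of time with probability at least some $c_b>0$ that does not depend on $n$. Under the exact start, stationarity and Markov's inequality show that both lie in $[-b,b]$ at no fewer than half of the times $0,\dots,t-1$, except with probability $4\PP\{|X|>b\}$. The probability that they have not met by time $t$ is thus at most
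\[
\pi_{b,t}=\PP\{|Z^\top\theta|>b\}+4\PP\{|X|>b\}+(1-c_b)^{t/2}.
\]
By Cauchy--Schwarz, $\EE|V'_t-\widetilde V_t|^2\le4n(\pi_{b,t}\,\EE X^4)^{1/2}$. Choosing first $b$ and then $t$ large makes $\pi_{b,t}$ as small as we like, uniformly in $n$.

\emph{Setting (B).} Let $c_0=\inf f''>0$. Draw $\widetilde V_0$ afresh from the law of $\X$ given $(\Z,\Z^\top\X)$, and let $\widetilde V$ solve~\eqref{eq:sde} with the same $B$ as $V$. By invariance, the vectors $\tX=\widetilde V_t$ are oracle copies. The difference $y_u=V_u-\widetilde V_u$ satisfies $|(I-N)y_u|\le2\eps$ at all times. Hence
\[
\frac d{du}|y_u|^2=-Ny_u\cdot\{f'(V_u)-f'(\widetilde V_u)\}\le-c_0|y_u|^2+2\Lambda\eps|y_u|\le-\frac{c_0}2|y_u|^2+C\eps^2 .
\]
So $|y_t|^2\le e^{-c_0t/2}|y_0|^2+C\eps^2$. We also have $\limsup_n\PP\{|y_0|^2>bn\}\le C/b$, with $C$ independent of $t$. A large $t$ gives the required coupling.

\emph{Part (ii).} Now take $t$ small, and write
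\[
V_t-\X=(V_0-\X+NB_t)+\frac12\int_0^tNs(V_u)\,du .
\]
The vector $B_t$ is independent of $(\Z,\X,V_0)$, and $N$ has rank at least $n-k$. By Anderson's inequality and the law of large numbers, the first term has length at least $\frac12\sqrt{t(n-k)}$ with probability tending to one.

Under the exact start, $s(V_u)$ has the law of $s(\X)$ for each $u$. The entries of $s(\X)$ are i.i.d., with second moment at most $\Lambda$ and bounded fourth moment. Thus $\EE(|s(V_u)|-\sqrt{\Lambda n})_+=o(\sqrt n)$. The second term therefore has length at most $t\sqrt{\Lambda n}$ with probability tending to one. For a small fixed $t$, the difference of the two bounds is at least a positive multiple of $\sqrt n$. Proposition~\ref{prop}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Write $\bar\X=\EE[\X\mid\Z]$, and abbreviate $T(v,\Y,\Z)$ to $T(v)$.

(i) Since $|\X^{(m)}|=|\X|$,
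\[
T(\X)-T(\X^{(m)})=\tfrac12\beta_n|\X-\X^{(m)}|^2+\Y^\circ\cdot(\X-\bar\X)-\Y^\circ\cdot(\X^{(m)}-\bar\X).
\]
The second term is a sum of centered i.i.d.\ variables with bounded variance, so it is $O_P(\sqrt n)$. By Theorem~\ref{thm:valid}, applied with $Y^\circ$ in place of $Y$, so is the third. By Theorem~\ref{thm:couple}(ii), the first is at least $c_1n\beta_n/2$ with probability tending to one, and it dominates.

(ii) Work first under the null. Given $(\Y,\Z)$, the variable $(\hat\rho-\rho)\cdot(\X-\bar\X)$ is centered with variance $o_P(n)$, so it is $o_P(\sqrt n)$. The same holds with $\tX^{(m)}$ in place of $\X$, by equality in law, and with $\X^{(m)}$, by Theorem~\ref{thm:valid}. We may therefore replace $\hat\rho$ by $\rho$ in differences of $T$, at a cost of $o_P(\sqrt n)$.

Given $\Z$, $\X$ and all the copies, the entries of $\Y-\rho$ are independent and centered, with bounded variances. Theorem~\ref{thm:couple}(i) then gives
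\[
T(\X^{(m)})-T(\tX^{(m)})=o_P(\sqrt n).
\]
On the other hand, by Theorem~\ref{thm:couple}(ii), the sum $(\Y-\rho)\cdot(\X-\X^{(m)})$ has conditional variance at least a positive multiple of $n$, with probability tending to one. The conditional third absolute moments of its terms add up to at most $CnL^3$. The Berry--Esseen theorem gives
\[
\limsup_n\PP\{|T(\X)-T(\X^{(m)})|\le\delta\sqrt n\}\le C\delta\quad\text{for every }\delta>0 .
\]
So, with probability tending to one, $T(\X)-T(\X^{(m)})$ and $T(\X)-T(\tX^{(m)})$ are nonzero and have the same sign for every $m$. On this event $p=\tilde p$. Contiguity is preserved when the same Markov kernel is applied under both laws, which gives the claim for alternatives.

(iii) The statistic is $\ell(v)=\prod_i\{1+n^{-1/2}\tau_n(v_i,Y_i,Z_i)\}$. For fixed $v,v'$, independence and Pinsker's inequality give
\begin{equation}\label{eq:lr}
\EE_0[\ell(v)^2\mid\Z]\le e^{\sup\tau_n^2},\qquad\EE_0\big[|\ell(v)-\ell(v')|\ \big|\ \Z\big]\le\min\{2,\ C|v-v'|/\sqrt n\}.
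\end{equation}
Let $K=\lfloor\alpha(M+1)\rfloor$. Let $\Sigma$ be the sum of the $K$ largest of $\ell(\X^{(0)}),\dots,\ell(\X^{(M)})$. Define $\widetilde\Sigma$ in the same way from $\tX^{(0)}=\X$ and the oracle copies.

The power of the BPT is $\EE_0[\ell(\X)\one\{p\le\alpha\}]$. Under the exchangeable law $\PP_0^*$ from the proof of Theorem~\ref{thm:valid}, the corresponding expectation equals $\EE_0^*\Sigma/(M+1)$. Under both $\PP_0$ and $\PP_0^*$, the vector $\Y$ is independent of $\X$ and the copies given $\Z$, with the same conditional law. By~\eqref{eq:lr}, the variables $\ell(\X^{(m)})$ have bounded second moments under both laws. Passing between the two laws therefore changes these expectations by $o(1)$. Using also~\eqref{eq:lr} and Theorem~\ref{thm:couple}(i), we obtain
\[
\PP_1\{p\le\alpha\}=\frac{\EE_0\Sigma}{M+1}+o(1)=\frac{\EE_0\widetilde\Sigma}{M+1}+o(1).
\]

Let $b_m\in\{0,1\}$ be the decision of $\varphi_n$ on $(\tX^{(m)},\Y,\Z)$, using independent randomization for each $m$. Put $\ell_m=\ell(\tX^{(m)})$. Under $\PP_0$, given the conditioning variables in the statement, $b_0,\dots,b_M$ are i.i.d.\ with mean at most $\alpha$. So the excess $E=(\sum_mb_m-K)_+$ has mean at most $1+\sqrt{M+1}$. Discarding $E$ of the indices with $b_m=1$ leaves at most $K$ of them. By Cauchy--Schwarz,
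\[
\widetilde\Sigma\ge\sum_mb_m\ell_m-\Big(E\sum_m\ell_m^2\Big)^{1/2}.
\]
Each $b_m\ell_m$ has $\PP_0$-mean $\EE_1\varphi_n$. By~\eqref{eq:lr} and Cauchy--Schwarz again, the last term has mean at most $C(M+1)^{3/4}$. Dividing by $M+1$ completes the proof.
\end{proof}

\end{document}
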